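# Eigenvalue coalescence and a logarithmic threshold for local minimax points on spheres

Claude

*Autonomous unpublished manuscript*

## Abstract

This work asks when the local minimax points sought by Riemannian min-max methods exist. We study $\min_{x\in S^n}\max_{y\in S^{m-1}} y^\top A(x)y$, where $A(x)$ is a linear combination of $n+1$ independent Gaussian symmetric $m\times m$ matrices. For $n\le cm^2/\log m$, we show that with high probability the top eigenvalue has multiplicity greater than $c\sqrt{n/\log m}$ at *every* local minimizer of $\lambda_{\max}(A(x))$. For $n\le m^\beta$, with $\beta>0$ a small constant, this bound is attained up to a constant factor and rounding. Hence, with high probability, local minimax points exist when $n\le c\log m$ and do not exist when $C\log m\le n\le cm^2/\log m$. In the second regime, Riemannian follow-the-ridge has no strictly stable fixed point, and its Newton variant has only spurious ones. We also give a deterministic nonexistence test for the robust Fréchet mean problem.

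## 1 Introduction

Min-max problems on manifolds arise in robust estimation, robust optimal transport and adversarial learning. In several of them, the max-player chooses a direction and receives a Rayleigh quotient. The robust Fréchet mean is a standard example.

Han et al. (2023) extend the local minimax points of Jin et al. (2020) to Riemannian manifolds. They propose second-order methods that converge locally to strict points of this kind, and they leave non-asymptotic guarantees open. Any guarantee from an arbitrary starting point presupposes that the target exists. Jin et al. (2020) show by a two-variable example that it need not. This raises a quantitative question:

*when the inner problem is as benign as a Rayleigh quotient, are local minimax points typical, and if they are not, how degenerate are the solutions?*

We answer it for the Gaussian game in which the matrix depends linearly on the min-player's point. The min-player has $n$ degrees of freedom and the matrix has size $m$. Our contributions are as follows.

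- For $n\le cm^2/\log m$, we prove that with high probability every local minimizer of the largest eigenvalue has multiplicity greater than $c\sqrt{n/\log m}$.
- For $n\le m^\beta$, we prove that with high probability there are many local minimizers of multiplicity at most $\lceil C\sqrt{n/\log m}\rceil$. The threshold for local minimax points is therefore of order $n\asymp\log m$, and both sides are statements about typical instances.
- We draw the consequences for the methods of Han et al. (2023), including a correction to their Theorem 3. We also show that their robust Fréchet mean benchmark has no local minimax point when the geometric mean of the data eigenvalues is at least $1/2$.

## 2 Related works

In **min-max optimization**, convergence to local minimax points has been studied in Euclidean space (Wang et al., 2020; Fiez et al., 2020; Zhang et al., 2020; Chae et al., 2023) and on manifolds (Han et al., 2023). These analyses start from a given solution. Chinchilla et al. (2022) discuss the attraction of Newton steps to the wrong kind of critical point.

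In **eigenvalue optimization**, coalescence at minimizers is a classical observation (Overton, 1988). Pataki (1998) proves it at extreme minimizers of unconstrained affine families once the number of parameters reaches the matrix size. Amelunxen & Bürgisser (2015) study the ranks of solutions of random semidefinite programs, and Breiding et al. (2019) study random spectrahedra. Our problem is nonconvex, and our lower bound applies to all local minimizers with only logarithmically many parameters.

For **random landscapes**, Auffinger & Chen (2014) and McKenna (2021) count critical points and minima on products of spheres of proportional dimensions. Baskerville et al. (2021) count critical points in a spin-glass model of adversarial networks. These works compute expected counts. We know of no earlier determination of the least multiplicity, or of the logarithmic threshold.

Our proofs borrow three ideas. Lemma 1 uses the loop-equation method of Bourgade et al. (2021). Controlling covariances through eigenvector overlaps follows Chatterjee (2014); see also Bordenave et al. (2020) on the noise sensitivity of the top eigenvector. The increment bound in Appendix C.3 is the Maurey–Pisier rotation argument.

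## 3 Preliminaries and notations

A point $(x^*,y^*)$ is a *local minimax point* of $f$ if there is a function $h(\delta)\to0$ such that, for all small $\delta$ and all $x,y$ within distance $\delta$ of $x^*,y^*$,
$$f(x^*,y)\le f(x^*,y^*)\le\max_{\mathrm{dist}(y',y^*)\le h(\delta)}f(x,y').$$
Write $S=\mathrm{Hess}_xf-\mathrm{grad}^2_{xy}f\circ\mathrm{Hess}_y^{-1}f\circ\mathrm{grad}^2_{yx}f$. A local minimax point is critical and has $\mathrm{Hess}_yf\preceq0$. If $\mathrm{Hess}_yf\prec0$, then also $S\succeq0$ (Han et al., 2023, Proposition 3). The point is *strict* if $\mathrm{Hess}_yf\prec0$ and $S\succ0$.

A *GOE matrix* is a symmetric $m\times m$ matrix with independent centered Gaussian entries, of variance $1$ above the diagonal and $2$ on it. Let $A_0,\dots,A_n$ be independent GOE matrices, and set
$$A(x)=\sum_{i=0}^n x_iA_i,\qquad f(x,y)=y^\top A(x)y,\qquad (x,y)\in S^n\times S^{m-1}. \tag{1}$$
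For orthonormal vectors $x,h,\dots$, the matrices $A(x),A(h),\dots$ are independent GOE matrices. We write $\lambda_1(x)\ge\dots\ge\lambda_m(x)$ for the eigenvalues of $A(x)$, and $u_j$ for unit eigenvectors. The *multiplicity* of $x$ is that of $\lambda_1(x)$.

**Other notations.** The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $m$ is sufficiently large. We use $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the $L^p$ or $\ell^p$ norm.

## 4 Multiplicity and the existence of local minimax points

The first result reduces the existence question to a question about multiplicities.

**Proposition 1** (Reduction to simple minimizers)**.** *Almost surely, $\mathrm{Hess}f$ and $\mathrm{Hess}_yf$ are invertible at every critical point of (1). In that case, $(x,y)$ is a local minimax point if and only if $x$ is a local minimizer of $\lambda_1$ of multiplicity one and $y$ is its top eigenvector. Every such point is strict.*

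Our main results determine the least multiplicity of a local minimizer.

**Theorem 1** (Lower bound on the multiplicity)**.** *There is $c>0$ such that, for $1\le n\le cm^2/\log m$, the following holds with probability at least $1-m^{-n}$. Every local minimizer of $\lambda_1$ on $S^n$ has multiplicity greater than $c\sqrt{n/\log m}$.*

**Theorem 2** (Minimizers of the least order)**.** *For every $\kappa\in(0,1/6)$, there are $\beta,C_\kappa>0$ such that the following holds with probability tending to one as $m\to\infty$, uniformly in $1\le n\le m^\beta$. The function $\lambda_1$ has at least $m^{(1/6-\kappa)n}$ local minimizers of multiplicity at most $\lceil C_\kappa\sqrt{n/\log m}\rceil$.*

Combining the three statements, with $\kappa=1/42$, gives the threshold.

**Corollary 1** (Logarithmic threshold)**.** *If $1\le n\le c\log m$, then (1) has at least $m^{n/7}$ strict local minimax points with probability tending to one. If $C\log m\le n\le cm^2/\log m$, then it has no local minimax point with probability at least $1-m^{-n}$.*

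**Remark 1.** At a point of multiplicity $k$, the operator $\mathrm{Hess}_yf$ has a kernel of dimension $k-1$ at every best response. Theorem 1 thus measures the failure of the invertibility that second-order methods need, and it applies to the global minimax point as well. The von Neumann–Wigner dimension count gives $k\le\sqrt{2n+2}$ almost surely. So Theorem 1 fixes the multiplicity of every local minimizer up to a factor $O(\sqrt{\log m})$.

**Remark 2.** When $\lambda_1>0$ on $S^n$, its local minimizers correspond to the points of the spectrahedron $\{x:A(x)\preceq I\}$ that are locally farthest from the origin. The theorems then give the order of the least corank of such a point.

**Remark 3.** The mechanism is as follows. At a point of multiplicity one, the second derivative of $\lambda_1$ along the geodesic with unit velocity $h$ is
$$-\lambda_1+2\sum_{j>1}\frac{(u_j^\top A(h)u_1)^2}{\lambda_1-\lambda_j}.$$
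The first term comes from the curvature of the sphere and the second from level repulsion. Both have size about $2\sqrt m$, and they cancel to leading order. At multiplicity $k$, the min-player can choose $h$ to remove about $n/k$ terms of the sum. A minimizer survives only if the spectral edge makes a deviation of probability $e^{-\Theta((n/k)^2)}$. The sphere offers $m^{\Theta(n)}$ nearly independent sites, and the two effects balance at $k\asymp\sqrt{n/\log m}$.

## 5 Consequences for second-order methods

### 5.1 Follow-the-ridge and its Newton variant

Han et al. (2023) study Riemannian follow-the-ridge (RFR), total gradient descent ascent (RTGDA), and their Newton variants (RNFR, RNTGDA). A fixed point is *strictly stable* if all eigenvalues of the linearized vector field have negative real part.

The proofs of their Theorems 2 and 3 compute these eigenvalues, for parameters $\tau,\zeta>0$. For RFR and RTGDA, they are the eigenvalues of $-\tau S$ and of $\mathrm{Hess}_yf$. For RNFR and RNTGDA, they are the eigenvalues of $-\tau S$, together with $-\zeta$.

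**Proposition 2** (Stable points above the threshold)**.** *Let $C\log m\le n\le cm^2/\log m$. With probability at least $1-m^{-n}$, the following holds for (1) and all $\tau,\zeta>0$. RFR and RTGDA have no strictly stable fixed point. RNFR and RNTGDA have strictly stable fixed points, and none of them is a local minimax point.*

**Remark 4.** Theorem 3 of Han et al. (2023) asserts that strictly stable fixed points of RNFR and RNTGDA are strict local minimax points. This implication needs the additional hypothesis $\mathrm{Hess}_yf\prec0$, as $f=x^2+y^2$ already shows. Their converse implication and convergence rate are unaffected.

### 5.2 Robust Fréchet mean

For positive definite $d\times d$ matrices $M_1,\dots,M_N$ and $\alpha>0$, consider
$$\min_{M\succ0}\max_{|y|=1}\;y^\top My+\frac\alpha N\sum_{i=1}^N\mathrm{dist}^2(M,M_i) \tag{2}$$
with the affine-invariant distance. Let $b=\max_i\|M_i\|$, and let $g$ be the geometric mean of all $Nd$ data eigenvalues.

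**Proposition 3** (A nonexistence test)**.** *If (2) has a local minimax point, then some $t>0$ satisfies $te^{t/(2\alpha)}\le b$ and $g\le te^{t/(2\alpha d)}$. In particular, for $d=50$, $\alpha=0.1$ and $b\le4.5$, there is no local minimax point if $g\ge1/2$.*

These are the parameters in Section 7.2 of Han et al. (2023), where the data eigenvalues lie in $[0.2,4.5]$. Eigenvalues spread uniformly over this interval give $g\approx1.9$. We have not inspected their sample. For any sample with $g\ge1/2$, a vanishing gradient norm does not indicate convergence to a local minimax point.

## 6 Concluding remarks

In the Gaussian game (1), local minimax points disappear once the min-player has a large multiple of $\log m$ variables, although every local maximum of the inner problem is global. No global convergence theorem to such points can cover the second regime of Corollary 1. A theory for that regime has to allow a set of best responses whose dimension grows like $\sqrt{n/\log m}$ or faster.

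We have not matched the constants in Corollary 1. The upper bound on the least multiplicity is proved only for $n\le m^\beta$, and non-Gaussian coefficients remain open.

## A Organization of Appendix

- **Appendix B** collects the random matrix estimates.
- **Appendix C** proves Proposition 1 and Theorems 1 and 2.
- **Appendix D** proves Propositions 2 and 3.

## B Useful results

### B.1 Standard estimates

The ordered GOE eigenvalues have density proportional to $\prod_{i<j}(\lambda_i-\lambda_j)\,e^{-\sum_j\lambda_j^2/4}$. We use the following facts.

**(F1)** (Ledoux & Rider, 2010, Theorem 1.) For $0<\epsilon\le1$,
$$\mathbb P(\lambda_1\ge2\sqrt m(1+\epsilon))\le Ce^{-cm\epsilon^{3/2}},\qquad \mathbb P(\lambda_1\le2\sqrt m(1-\epsilon))\le Ce^{-cm^2\epsilon^3}.$$

**(F2)** (Bernstein's inequality and a net.) Let $g_j\in\mathbb R^d$ be independent standard Gaussian vectors, and let $a_j$ be real weights. With probability at least $1-2e^{-t}$,
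$$\Big\|\sum_ja_j(g_jg_j^\top-I)\Big\|\le C\big(\|a\|_2\sqrt{d+t}+\|a\|_\infty(d+t)\big).$$

**(F3)** The least singular value of an $M\times n$ standard Gaussian matrix is at least $\sqrt M-\sqrt n-t$ with probability at least $1-e^{-t^2/2}$.

**(F4)** (Hypercontractivity.) A Gaussian polynomial $P$ of degree at most three satisfies $\|P\|_p\le p^{3/2}\|P\|_2$ for $p\ge2$.

**(F5)** (Gaussian interpolation.) Let $\xi,\xi'$ be independent standard Gaussian vectors and $\xi_\sigma=\sigma\xi+\sqrt{1-\sigma^2}\,\xi'$. For Lipschitz $\Phi,\Psi$,
$$\tfrac{d}{d\sigma}\mathbb E[\Phi(\xi)\Psi(\xi_\sigma)]=\mathbb E\langle\nabla\Phi(\xi),\nabla\Psi(\xi_\sigma)\rangle.$$

Let $\mathcal B$ be the event that $\|A(x)\|\le m^3|x|$ for all $x$. For $n\le m^2$, a chi-square bound on $\sum_i\|A_i\|_{\mathrm F}^2$ gives $\mathbb P(\mathcal B^c)\le e^{-m^5}$.

### B.2 Estimates at the spectral edge

For a GOE matrix and $z=\ell+i\eta$ with $\eta>0$, set
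$$s(z)=\sum_j\frac1{z-\lambda_j},\qquad D=z-2s(z),\qquad D_0=\sqrt{z^2-4m}.$$
We choose the root with $\operatorname{Im}D_0>0$. Then $\operatorname{Im}D_0\ge\eta$, $\operatorname{Im}D>0$, and
$$\sum_j|z-\lambda_j|^{-2}=|\operatorname{Im}s|/\eta\le \operatorname{Im}D/(2\eta). \tag{3}$$

**Lemma 1** (Local law)**.** *There is $C_0$ such that, for every $z$ as above and $\nu\ge1$, with probability at least $1-e^{-\nu^2}$ we have $\min_\pm|D\pm D_0|\le C_0\nu/\eta$.*

*Proof.* Let $Q=s^2-zs+m=(D^2-D_0^2)/4$ and $F=Q^{p-1}\bar Q^p$ for an integer $p\ge1$. Integrating the vector field $(F/(z-\lambda_j))_j$ by parts against the eigenvalue density gives
$$\mathbb E\Big[F\Big(Q+\sum_j(z-\lambda_j)^{-2}\Big)+2\sum_j\frac{\partial_jF}{z-\lambda_j}\Big]=0.$$
Since $\partial_jQ=-D(z-\lambda_j)^{-2}$, (3) yields
$$\mathbb E|Q|^{2p}\le\frac{\mathbb E[|Q|^{2p-1}|D|]}{2\eta}+\frac{2p\,\mathbb E[|Q|^{2p-2}|D|^2]}{\eta^2}.$$
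Put $X=\|Q\|_{2p}$ and $Y=\|D\|_{2p}$. Hölder's inequality gives $X^2\le XY/(2\eta)+2pY^2/\eta^2$, so $X\le2\sqrt p\,Y/\eta$. Also $Y^2\le4X+|D_0|^2$. Hence $X\le16p/\eta^2+4\sqrt p\,|D_0|/\eta$.

By Markov's inequality with $p=\lceil\nu^2\rceil$, with the stated probability,
$$|D-D_0|\,|D+D_0|\le C(\nu^2/\eta^2+\nu|D_0|/\eta).$$
The larger factor on the left is at least $|D_0|$ and at least the smaller factor. The claim follows. ∎

**Lemma 2** (Deficit of level repulsion)**.** *Let $1\le J\le m/8$, $w=J^{2/3}m^{-1/6}$ and $\ell\ge2\sqrt m-w/8$. There is a deterministic $\eta\in[(2\ell)^{-1/3},\sqrt J]$ such that, with probability at least $1-Ce^{-cJ^2}$, the numbers $\delta_j=\ell-\lambda_j$ satisfy*
$$\sum_j\frac{\eta^2}{\delta_j^2+\eta^2}\le J,\qquad \sum_j\frac{\delta_j}{\delta_j^2+\eta^2}\le\frac\ell2-\frac J{6\eta}. \tag{4}$$

*Proof.* Write $D_0=a+ib$, and choose $\eta$ by continuity so that $\eta b=J$. Since $b\ge\eta$, we have $\eta\le\sqrt J$. From $ab=\ell\eta$ we get $a/b=\ell\eta^3/J^2$.

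We claim that $a\ge b/2$. Otherwise $\eta<w$, because $\ell\ge\sqrt m$. Then
$$4m-\ell^2=b^2-a^2-\eta^2>\tfrac34J^2/w^2-w^2\ge\tfrac12w\sqrt m,$$
which contradicts $\ell\ge2\sqrt m-w/8$. The claim also gives the lower bound on $\eta$.

Apply Lemma 1 with $\nu=J/(8C_0)$; if $\nu<1$, the statement is vacuous for large $C$. Since $|D+D_0|>b$, we obtain $|D-D_0|\le b/8$. Thus $\eta|\operatorname{Im}s|\le9J/16$ and $\operatorname{Re}s\le\ell/2-3b/16$. These imply (4). ∎

## C Proofs of Section 4

### C.1 Proof of Proposition 1

For fixed $(x,y)$, criticality imposes $n+m-1$ independent linear conditions on $(A_0,\dots,A_n)$. On their solution space, $\det\mathrm{Hess}f\cdot\det\mathrm{Hess}_yf$ is a nonzero polynomial: take $A(x)=yy^\top$ and $A(h)=0$ for $h\perp x$. The pair $(x,y)$ ranges over a manifold of dimension $n+m-1$. So the coefficients admitting a degenerate critical point form a semialgebraic set of positive codimension, which is null.

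Let $(x,y)$ be a local minimax point. A local maximizer of a Rayleigh quotient is a top eigenvector. The eigenvalue is simple because $\mathrm{Hess}_yf$ is invertible. The second inequality in the definition shows that $x$ is a local minimizer of $\lambda_1$. Strictness follows from the necessary conditions and invertibility.

Conversely, near a point of multiplicity one the top eigenvector depends smoothly on $x$. The definition then holds with $h(\delta)$ proportional to $\delta$. ∎

### C.2 Proof of Theorem 1

We start with a necessary condition.

**Lemma 3.** *Let $x$ be a local minimizer with $\lambda=\lambda_1(x)>0$. Let $U$ be an orthonormal basis of the top eigenspace, and let $R$ be the pseudoinverse of $\lambda I-A(x)$. If $|h|=1$ and $U^\top A(h)U=0$, then $\|U^\top A(h)RA(h)U\|\ge\lambda/2$.*

*Proof.* Denote this norm by $\mu$, and choose the sign of $h$ so that $\langle x,h\rangle\ge0$. Second-order perturbation theory gives $\lambda_1(x+th)=\lambda+\mu t^2+O(t^3)$. For $t>0$, we have $|x+th|\ge\sqrt{1+t^2}$. By homogeneity, the value of $\lambda_1$ at the normalized point is at most $\lambda+(\mu-\lambda/2)t^2+O(t^3)$. ∎

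Let $\varepsilon=m^{-L}$ for a large absolute constant $L$. Let $J=C_1\sqrt{n\log m}$, with $C_1$ large in terms of $L$. The restriction on $n$ ensures $J\le m/8$.

We exclude all multiplicities $k\le n/(340J)$, which proves the theorem. We may assume $n\ge340J$. Then
$$J\ge C_1^2\log m,\qquad k\le J/\log m.$$
We write $O^*(t)$ for a quantity bounded by $m^Ct$, with $C$ independent of $L$.

**Step 1: the spectrum on a net.** Take an $\varepsilon$-net of $S^n$ with at most $(3/\varepsilon)^{n+1}$ points. For a net point $x_0$, let $\ell$ be the least multiple of $\varepsilon$ with $\ell\ge\lambda_1(x_0)$. On $\mathcal B$, it takes at most $3m^3/\varepsilon$ values.

Apply (F1) and Lemma 2, with a union bound over $x_0$ and these values. Outside $\mathcal B^c$ and an event of probability $\varepsilon^n$, every net point has $\ell\ge2\sqrt m-w/8$ and satisfies (4), with all $\delta_j\ge0$.

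Fix such a point and condition on $A(x_0)$. Choose $\delta_*\in[12\eta,13\eta]$ at distance at least $\eta/(2m+2)$ from every $\delta_j$. Let $E$ be spanned by the $u_j$ with $\delta_j<\delta_*$, let $P$ project onto $E$, and set
$$R_0=\sum_{\delta_j>\delta_*}u_ju_j^\top/\delta_j.$$
We use (4) and the identity $\frac1\delta=\frac{\delta}{\delta^2+\eta^2}+\frac1\delta\frac{\eta^2}{\delta^2+\eta^2}$. They give
$$d:=\dim E\le170J,\quad \operatorname{tr}R_0\le\frac\ell2-\frac J{12\eta},\quad \|R_0\|\le\frac1{12\eta},\quad \operatorname{tr}R_0^2\le\frac{2J}{\eta^2}. \tag{5}$$

**Step 2: directions that decouple $E$.** Take an $\varepsilon$-net of the orthonormal $k$-frames in $E$. It has at most $(3/\varepsilon)^{dk}$ elements, and $dk\le n/2$. For a frame $U$ in this net, define
$$\Gamma h=PA(h)U,\qquad h\in x_0^\perp.$$
Since $U^\top A(h)U$ is symmetric, $\Gamma$ maps into a space of dimension $q=dk-k(k-1)/2\le n/2$. In orthonormal coordinates, its rows are independent Gaussian vectors with covariance $I$ or $2I$. We claim that each of the following fails with probability at most $\varepsilon^{3n}$.

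- **(a)** At most $23$ of the $q$ singular values of $\Gamma$ are below $\sqrt\varepsilon$.
- **(b)** Some $24$-dimensional subspace $V\subset\ker\Gamma$ satisfies $\|U^\top A(h)R_0A(h)U\|\le\ell/2-J/(24\eta)$ for all unit $h\in V$.

If (a) fails, then $\Gamma^\top$ has norm at most $\sqrt\varepsilon$ on a $24$-dimensional subspace of $\mathbb R^q$. Normalize a basis of this subspace by its largest minor, so that all entries are at most one in modulus. It follows that $24$ rows of $\Gamma$ each lie within $\sqrt{q\varepsilon}$ of the span of the remaining $q-24$ rows. Given those remaining rows, these events are independent, and each has probability at most $(q\varepsilon)^{n/4}$. The total is at most $q^{24}(q\varepsilon)^{6n}\le\varepsilon^{3n}$.

For (b), condition on $\Gamma$ and choose $\lfloor n/48\rfloor$ mutually orthogonal $24$-dimensional subspaces of $\ker\Gamma$. Fix one of them, $V$. For $u_j\perp E$, $h\in V$ and $a\in\mathbb R^k$, we can write $u_j^\top A(h)Ua=\langle g_j,h\otimes a\rangle$. The $g_j\in\mathbb R^{24k}$ are standard Gaussian, independent of $\Gamma$, of each other, and across the subspaces.

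Apply (F2) with weights $1/\delta_j$ and $t=cJ$. By (5) and $k\le J/\log m$, the subspace $V$ fails with probability at most $2e^{-cJ}$. All subspaces fail with probability at most $(2e^{-cJ})^{\lfloor n/48\rfloor}\le\varepsilon^{3n}$.

There are at most $\varepsilon^{-2n}$ triples $(x_0,k,U)$. Thus $\mathcal B$, Step 1, (a) and (b) all hold with probability at least $1-m^{-n}$.

**Step 3: passage to a minimizer.** On this event, suppose that $x$ is a local minimizer of multiplicity $k\le n/(340J)$. Let $U^*$ be its top frame and $\lambda=\lambda_1(x)$. Take a net point $x_0$ within $\varepsilon$ of $x$. Then $|\lambda-\ell|=O^*(\varepsilon)$, so $\lambda>0$.

Let $P^*$ be the spectral projection of $A(x)$ above $\ell-\delta_*$. Let $R^*$ be the inverse of $\lambda I-A(x)$ on the complementary eigenspaces, extended by zero. The cut $\ell-\delta_*$ is at distance at least $m^{-3}$ from the spectrum of $A(x_0)$. Contour integration of the resolvent therefore gives
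$$\|P^*-P\|+\|R^*-R_0\|=O^*(\varepsilon).$$
Hence some frame $U$ in the net has $\|U-U^*\|=O^*(\varepsilon)$. The map $\Gamma^*h=P^*A(h)U^*$ on $x_0^\perp$ has rank at most $q$, and $\|\Gamma^*-\Gamma\|=O^*(\varepsilon)$.

Let $F$ be spanned by the leading $\max(q-23,0)$ right singular vectors of $\Gamma$. By (a), $\Gamma^*$ is bounded below by $\sqrt\varepsilon/2$ on $F$. With $V$ from (b), we have $\dim(V\oplus F)>q$. So $\ker\Gamma^*$ contains a vector $h_0+h_1$ with $h_0\in V$, $|h_0|=1$ and $h_1\in F$. Since $|\Gamma^*h_1|=|\Gamma^*h_0|=O^*(\varepsilon)$, we get $|h_1|=O^*(\sqrt\varepsilon)$.

Let $h$ be the normalization of $h_0+h_1$. Then $P^*A(h)U^*=0$ exactly. In particular $U^{*\top}A(h)U^*=0$, and $R$ may be replaced by $R^*$ in Lemma 3. By (b),
$$\|U^{*\top}A(h)RA(h)U^*\|\le\frac\lambda2-\frac J{24\eta}+O^*(\sqrt\varepsilon)<\frac\lambda2,$$
because $J/\eta\ge1$ and $L$ is large. This contradicts Lemma 3. ∎

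### C.3 Proof of Theorem 2

Let $\beta=\kappa/100$, and let $\alpha>0$ be a small constant depending on $\kappa$. Set
$$\Xi=m^\beta,\quad \omega=m^{-1/6},\quad J=\lceil\alpha\sqrt{n\log m}\rceil,\quad k=\lceil4n/J\rceil,$$
$$w=J^{2/3}\omega,\quad r=\omega\Xi^{-7},\quad \gamma=r^2/\omega=\omega\Xi^{-14}.$$
Uniformly in $n\le\Xi$, we have $J\to\infty$. For large $m$, we also have $2k\le J\le\Xi$ and $k(k+1)/2\le n$. We look for minimizers of multiplicity at most $k$, so $C_\kappa=4/\alpha$.

Let $I=[2\sqrt m,2\sqrt m+4w]$ and $z_*=2\sqrt m+i\Xi\omega$. By Lemma 1 and (3), a GOE matrix satisfies
$$|s(z_*)-\sqrt m|\le C\Xi/\omega,\qquad \sum_j|z_*-\lambda_j|^{-2}\le C\omega^{-2} \tag{6}$$
with probability at least $1-e^{-\Xi^2}$. Since $n\log m=o(\Xi^2)$, union bounds over $m^{Cn}$ events of probability $e^{-c\Xi^2}$ only change $c$.

**A certificate.** Let $B_x$ be the closed geodesic ball of radius $r$ around $x$. Choose an $m^{-5}$-net $Y_x$ of $B_x$ that contains $x$ and an $m^{-5}$-net $Y_x'$ of the boundary. We take $|Y_x|\le m^{Cn}$, and we obtain the nets for different $x$ by rotation. Define $\Delta_x$ as the minimum of the following finitely many numbers:
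$$\lambda_1(y)-\lambda_1(x)\qquad(y\in Y'_x),$$
$$\lambda_1(y)-\lambda_{k+1}(y),\quad \lambda_{k+1}(y)-2\sqrt m,\quad 2\sqrt m+4w-\lambda_1(y)\qquad(y\in Y_x).$$
Suppose that $\mathcal B$ holds and $\Delta_x>\gamma$. Passing from the net to the ball changes eigenvalues by at most $m^{-2}\ll\gamma$. So the minimum of $\lambda_1$ on $B_x$ is interior, and it has multiplicity at most $k$.

We first bound the probability of one certificate, and then show that distant certificates are nearly independent.

**Lemma 4** (A favorable spectrum)**.** *Fix an absolute constant $v_0\in(0,1/3]$, and let $v=v_0w$ and $\ell=2\sqrt m+3w$. With probability at least $\frac12(\gamma/33w)^ne^{-C(v_0)J^2}$, a GOE matrix satisfies*
$$\lambda_1,\dots,\lambda_k\in[\ell-\gamma,\ell],\qquad \lambda_{k+1},\dots,\lambda_J\in[\ell-3v,\ell-2v],$$
$$\lambda_{J+1}\le\ell-2w,\qquad \sum_{j>J}\frac1{\ell-\lambda_j}\ge\sqrt m-\frac{CJ}w,\qquad \sum_{j>J}\frac1{(\ell-\lambda_j)^2}\le\frac{CJ}{w^2}. \tag{7}$$
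*The constants in (7) do not depend on $v_0$.*

*Proof.* We first show that, with probability at least $1/2$, (7) holds and
$$\lambda_1,\dots,\lambda_J\in I_0:=[2\sqrt m-32w,\,2\sqrt m+w].$$
By (F1), $\lambda_1\le2\sqrt m+w$ with probability tending to one. We apply Lemma 1 with $\nu=2$ at three points of the form $z=2\sqrt m+w\zeta$. At such a point, $D_0=(2+o(1))\sqrt\zeta\,J/w$, and the error in Lemma 1 is $o(J/w)$.

At $\zeta=3+i$, we get $|D|\le CJ/w$. The last inequality in (7) follows from (3). For the middle one, use
$$\sum_{j>J}(\ell-\lambda_j)^{-1}\ge\operatorname{Re}s-J/(2w).$$

Next, put $d_j=2\sqrt m-16w-\lambda_j$. The points $\zeta=-16+i$ and $\zeta=-16+16i$ give, respectively,
$$\sum_j\frac{w^2}{d_j^2+w^2}\ge3J,\qquad \sum_j\frac{w^2}{d_j^2+(16w)^2}\le\frac J3.$$
Indices with $|d_j|\ge16w$ contribute at most $2J/3$ to the first sum. So at least $J$ indices have $|d_j|<16w$, which proves the claim.

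Now keep $\lambda_j$ fixed for $j>J$. Apply to $\lambda_1,\dots,\lambda_k$ the increasing affine map from $I_0$ onto $[\ell-\gamma,\ell]$. Apply to $\lambda_{k+1},\dots,\lambda_J$ the one onto $[\ell-3v,\ell-2v]$. This transformation is injective and preserves the ordering and (7). Its Jacobian, times the change in the Vandermonde factors among the first $J$ eigenvalues, is at least
$$(\gamma/33w)^{k(k+1)/2}(v/33w)^{J^2}.$$

The remaining factors of the density are $e^{-W(\lambda_i)}$ for $i\le J$, where $W(t)=t^2/4-\sum_{j>J}\log(t-\lambda_j)$. This function is convex, and $W'(\ell)\le CJ/w$ by (7). Each eigenvalue moves to the right by at most $35w$ and stays below $\ell$. These factors therefore lose at most $e^{CJ^2}$. ∎

**Lemma 5** (One site)**.** *We have $\mathbb P(\Delta_x\ge2\gamma)\ge\Xi^{-24n}e^{-CJ^2}$.*

*Proof.* Let $\bar\lambda=k^{-1}\sum_{a\le k}\lambda_a\le\lambda_1$. This function is smooth wherever $\lambda_k>\lambda_{k+1}$.

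*First and second derivatives.* Condition on $A(x)$ satisfying Lemma 4. Then $\mathrm{grad}\,\bar\lambda(x)$ is Gaussian with covariance $(2/k)I_n$. It has norm at most $r/\omega$ with probability at least $\Xi^{-8n}$.

Write $u_j^\top A(h)u_a=\langle g_{aj},h\rangle$ for $a\le k<j$ and $h\perp x$. The $g_{aj}$ are independent standard Gaussian vectors, independent of the gradient. Perturbation theory gives
$$\mathrm{Hess}\,\bar\lambda(x)=-\bar\lambda I_n+\frac2k\sum_{a\le k<j}\frac{g_{aj}g_{aj}^\top}{\lambda_a-\lambda_j}\succeq-\ell I_n+\frac2k\sum_{a\le k<j}\frac{g_{aj}g_{aj}^\top}{\ell-\lambda_j}.$$
The terms with $j\le J$ involve $k(J-k)\ge kJ/2\ge2n$ vectors. By (F3), with probability at least $3/4$ they contribute at least $J/(48v)$ in every direction.

For the terms with $j>J$, use (F2), (7) and $n/k\le J/4$. With probability at least $3/4$, they contribute at least $2\sqrt m-CJ/w$ in every direction. Since $w\le J/w$, we can fix $v_0$ so that
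$$\mathrm{Hess}\,\bar\lambda(x)\succeq(J/w)I_n\succeq(10/\omega)I_n.$$
The spectrum, gradient and Hessian conditions hold together with probability at least $2\Xi^{-24n}e^{-CJ^2}$.

*Regularity in the ball.* We now drop the conditioning and show that two further properties fail with probability at most $e^{-c\Xi^2}$. Along a unit-speed geodesic from $x$, the matrices
$$A_\theta=A(x)\cos\theta+A(h)\sin\theta\qquad\text{and}\qquad \dot A_\theta$$
are independent GOE matrices for each $\theta$. So $\dot\lambda_j=u_j^\top\dot A_\theta u_j$ has law $N(0,2)$. By Jensen's inequality, an increment of $\lambda_j$ over a length at most $r$ is sub-Gaussian with variance proxy $2r^2$. A union bound over $Y_x$, together with $\mathcal B$, gives the first property:
$$|\lambda_j(y)-\lambda_j(x)|\le\Xi r\ \text{ for all } j,\ \text{ and (6) holds for }A(y),\qquad\text{for all }y\in B_x. \tag{8}$$

For the second property, fix $\theta$ and write $B=\dot A_\theta$ in the eigenbasis of $A_\theta$. Set
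$$\psi_a=\sum_{j>k}\frac{B_{ja}u_j}{\lambda_a-\lambda_j},\qquad \Sigma_\theta=\sum_{j>k}(\lambda_k-\lambda_j)^{-2}.$$
Third-order perturbation theory, with $\ddot A_\theta=-A_\theta$, gives
$$k\bar\lambda'''=-\sum_{a\le k}B_{aa}+6\sum_{a\le k}\psi_a^\top B\psi_a-6\sum_{a,a'\le k}B_{aa'}\langle\psi_a,\psi_{a'}\rangle.$$
The two diagonal blocks of $B$ are independent of the $\psi_a$. So, given $A_\theta$, the Gaussian cubic $\bar\lambda'''$ has $L^2$ norm at most $C(1+k\Sigma_\theta)$.

Apply (F4) with $p=\Xi^2$, then Minkowski's and Markov's inequalities. For any fixed $C'$, and along all geodesics from $x$ to $Y_x'$, we obtain the second property:
$$\int_0^r|\bar\lambda'''|\,\mathbf 1\{\Sigma_\theta\le C'\Xi^2\omega^{-2}\}\,d\theta\le Cr\,\Xi^6\omega^{-2}. \tag{9}$$

*Conclusion.* Intersect all these events. The loss $e^{-c\Xi^2}$ is negligible. By (8), throughout $B_x$ we have $\lambda_k\in I$ and $\lambda_k-\lambda_{k+1}\ge v/2\ge\omega$. Thus $|z_*-\lambda_j|\le6\Xi(\lambda_k-\lambda_j)$ for $j>k$. By (6), the indicator in (9) equals one for a suitable $C'$.

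For $y\in Y_x'$, Taylor's formula now gives
$$\lambda_1(y)\ge\bar\lambda(y)\ge\bar\lambda(x)-\gamma+5\gamma-C\gamma/\Xi\ge\lambda_1(x)+2\gamma.$$
The other terms in $\Delta_x$ are at least $v/2\ge2\gamma$, by (8). ∎

**Lemma 6** (Eigenvector overlaps)**.** *Let $A,W$ be independent GOE matrices and $A'=\rho A+\sqrt{1-\rho^2}\,W$, where $|\rho|\le1$ and $t:=1-\rho\ge\Xi^2\omega^2$. With probability at least $1-Cme^{-\Xi^2}$, all unit eigenvectors $u$ of $A$ and $u'$ of $A'$ with eigenvalues in $I$ satisfy*
$$\langle u,u'\rangle^2\le C\Xi^2\omega^6t^{-3}.$$

*Proof.* Fix an eigenpair $(\lambda,u)$ of $A$ with $\lambda\in I$. Let $A''$ be the compression of $A'$ to $u^\perp$. The Schur complement formula gives $u^\top(z_*-A')^{-1}u=1/Z$, where
$$Z=z_*-\rho\lambda-\sqrt{1-\rho^2}\,g_0-(1-\rho^2)\,g^\top(z_*-A'')^{-1}g.$$
Given $A$ and $A''$, the scalar $g_0$ has law $N(0,2)$ and the vector $g$ is standard Gaussian.

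The matrix $A'$ is GOE, so (6) applies to it. By interlacing, the resolvent traces of $A'$ and $A''$ differ by at most $C/(\Xi\omega)$. Hence the resolvent of $A''$ has Frobenius norm at most $C/\omega$. Apply (F2) in dimension one to its real and imaginary parts. Outside an event of probability $Ce^{-\Xi^2}$,
$$g^\top(z_*-A'')^{-1}g=\sqrt m+O(\Xi/\omega),\qquad |g_0|\le C\Xi.$$
Since $2(1-\rho)-(1-\rho^2)=t^2$, it follows that
$$Z=t^2\omega^{-3}+O(t\,\Xi/\omega).$$
The first term dominates, so $|\operatorname{Im}(1/Z)|\le C\Xi\omega^5t^{-3}$. The spectral theorem gives $\langle u,u'\rangle^2\le17\,\Xi\omega\,|\operatorname{Im}(1/Z)|$. A union bound over $u$ finishes the proof. ∎

**The second moment.** Let $K=\lceil\Xi^2\rceil$. Let $\chi_x$ be $\Delta_x/\gamma-1$ clipped to $[0,1]$, and put $\Phi_x=\chi_x^K$. The mean $\mu=\mathbb E\Phi_x$ does not depend on $x$. By Lemma 5, $\mu\ge\Xi^{-24n}e^{-CJ^2}$.

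Set $d=\omega\Xi^9$, and take $x,x'$ with $|x-x'|\ge d$. Regard $\Phi_x$ as a Lipschitz function of the standard Gaussian vector $\xi$ that generates $A_0,\dots,A_n$. Let
$$H(\sigma)=\mathbb E[\Phi_x(\xi)\Phi_{x'}(\xi_\sigma)],\qquad\text{so that } H(0)=\mu^2.$$

Almost everywhere on $\{\Delta_x>0\}$, the gradient $\nabla\Delta_x$ is a signed sum of at most two eigenvalue gradients. These eigenvalues belong to points of $Y_x$ and lie in $I$. The inner product of eigenvalue gradients at $y$ and $y'$ is $2\langle y,y'\rangle\langle u,u'\rangle^2$.

For $y\in Y_x$ and $y'\in Y_{x'}$, the matrix $A(y)$ built from $\xi$ and the matrix $A(y')$ built from $\xi_\sigma$ have correlation $\rho=\sigma\langle y,y'\rangle$. Hence
$$1-\rho\ge t_\sigma:=\max(1-\sigma,\,d^2/8).$$
Apply Lemma 6 to all such pairs. We also have $\chi_x^{K-1}\le2\Phi_x+2^{1-K}$. Then (F5) gives
$$H'(\sigma)\le CK^2\gamma^{-2}\,\Xi^2\omega^6t_\sigma^{-3}\,H(\sigma)+e^{-c\Xi^2}.$$
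The coefficient of $H$ has integral over $[0,1]$ at most $CK^2\gamma^{-2}\Xi^2\omega^6d^{-4}\le C\Xi^{-2}$. Since $e^{-c\Xi^2}=o(\mu^2)$, Grönwall's inequality yields
$$\mathbb E[\Phi_x\Phi_{x'}]\le(1+o(1))\mu^2, \tag{10}$$
uniformly over these pairs.

Finally, let $\mathcal C$ be a maximal $d$-separated subset of $S^n$. A cap of Euclidean radius $d$ has normalized area at most $d^n$, so $|\mathcal C|\ge d^{-n}$. For $X=\sum_{x\in\mathcal C}\Phi_x$,
$$\mathbb EX\ge m^{(1/6-33\beta-C\alpha^2)n}\ge m^{(1/6-\kappa/2)n},$$
once $\alpha$ is small enough. By (10), $\operatorname{Var}X\le\mathbb EX+o((\mathbb EX)^2)$. So $X\ge\frac12\mathbb EX\ge m^{(1/6-\kappa)n}$ with probability tending to one.

Since $\Phi_x\le1$, at least $X$ points of $\mathcal C$ have $\Delta_x>\gamma$. Their balls are disjoint. On $\mathcal B$, each of these balls contains a local minimizer of multiplicity at most $k$. ∎

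## D Proofs of Section 5

*Proof of Proposition 2.* By Corollary 1, with the stated probability there is no local minimax point. Strict stability for RFR or RTGDA requires $S\succ0$ and $\mathrm{Hess}_yf\prec0$. Such a point would be a local minimax point (Han et al., 2023, Proposition 15), so none exists.

By compactness, $f$ has a global minimizer on $S^n\times S^{m-1}$. By Proposition 1, its Hessian is positive definite. Hence $\mathrm{Hess}_yf\succ0$ and $S\succ0$ there. All eigenvalues of $-\tau S$ are negative, as is $-\zeta$. This point is therefore strictly stable for RNFR and RNTGDA. ∎

*Proof of Proposition 3.* Let $(M,y)$ be a local minimax point of (2). Then $My=ty$ with $t=\lambda_{\max}(M)$. The gradient in $M$ vanishes, and conjugating it by $M^{-1/2}$ gives
$$t\,yy^\top=\frac{2\alpha}N\sum_{i=1}^N\log\big(M^{-1/2}M_iM^{-1/2}\big).$$
Evaluate this quadratic form at $y$. Jensen's inequality gives $y^\top(\log Z)y\le\log(y^\top Zy)$ for $Z\succ0$, so $t\le2\alpha\log(b/t)$. Taking traces instead gives
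$$t=2\alpha(d\log g-\log\det M)\ge2\alpha d\log(g/t).$$
These are the two claimed inequalities.

For the stated parameters, $te^{5t}\le4.5$ forces $t<0.46$. Then $g<0.46\,e^{0.046}<1/2$. ∎
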